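# Integer Quantization of Gradients with Near-Optimal Histogram Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized training of Gradient Boosting Decision Trees (GBDT) replaces real gradients by integers and chooses splits from their cumulative sums. We ask how accurate these sums can be under the best possible rounding. For a tree node with $n$ samples and $k\le n$ features, we prove that every real gradient vector can be replaced by an integer vector so that all cumulative sums, along all features, change by at most
$$\left(\sqrt{k\log n}+\log n\right)e^{O(\sqrt{\log\log n})}.$$
For $3\le k\le\sqrt n$ this is optimal up to the last factor, which is $(\log n)^{o(1)}$. The previous bound was $O(\sqrt k\log n)$, from the work of Spencer, Srinivasan and Tetali on the discrepancy of $k$ permutations. Our result thus determines the integer version of the $k$-permutation problem up to a $(\log n)^{o(1)}$ factor. For $3\le k\le n^{1/4}$ and relative tolerances between $n^{-1/4}$ and $1$, it also gives the number of bits that accurate histograms need in any number format, up to an additive $O(\sqrt{\log\log n})$. The upper bound is an existence theorem, and its integers need not be floors or ceilings of the gradients.

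## 1 Introduction

A GBDT learner splits a node by sorting its samples along each feature and comparing the sums of gradients on the two sides of each threshold. Shi et al. [1] showed that the gradients can be stored as short integers with little loss of accuracy in practice. They round each gradient independently at random, and they leave the design of better quantizers as a direction for future work.

Independent rounding can change a cumulative sum by about $\sqrt n$ quantization steps. Coordinated rounding does much better. With one feature, carrying the error from each sample to the next keeps every sum within one step. With $k$ features, a single integer vector must serve $k$ unrelated orders. This is the setting of the $k$-permutation problem in discrepancy theory, where the classical bounds are $O(\sqrt k\log n)$ and $\Omega(\sqrt k+\log n)$ [5, 7, 9].

In this paper we show that, for integer rounding and $3\le k\le\sqrt n$, the optimal error is
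$$\left(\sqrt{k\log n}+\log n\right)(\log n)^{o(1)} .$$
Up to the last factor, $\log n$ features are no harder than three. Beyond that point, the classical upper bound loses a factor $\sqrt{\log n}$.

The classical proof works through $\log n$ scales, from fine to coarse, and each scale contributes an error of size $\sqrt k$. For a typical threshold these errors partly cancel. For the worst threshold they may all have the same sign. We round from coarse to fine instead, so that a threshold with a large error can be protected at all remaining scales. The obstacle is that the fine rounding normally determines what is left to round at the coarse scales. We remove this dependence using lattices of integer corrections.

The result concerns the precision that is possible in principle at one node. We give no efficient implementation and report no experiments. Because we allow arbitrary integers, the upper bound does not apply to $\pm1$ colorings. The lower bound applies to both versions.

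## 2 Related Work

Low-precision gradients for GBDT were used in BitBoost [2] and analyzed by Shi et al. [1]. The theorem in [1] bounds the error in the gain of a given split, with high probability, under a weak-learnability assumption. Our bound holds for all thresholds at once and for all gradients. Discrepancy methods have also been used to quantize neural network weights [3].

For $k$ permutations, Bohus [4] proved discrepancy $O(k\log n)$ by repeatedly forcing the sums on short intervals to vanish. Spencer, Srinivasan and Tetali [5] improved this to $O(\sqrt k\log n)$. By [6], the same bound holds for rounding real vectors. Newman, Neiman and Nikolov [7] proved the lower bound $\Omega(\log n)$ for three permutations, and Franks [8] gave a simpler proof that covers odd-integer colorings. Franks also notes that [5] gives root-mean-square error $O(\sqrt{k\log n})$, and he shows this is tight for six permutations. We bring the *maximum* error close to that value when $k\ge\log n$. Bansal and Nikolov [9] list the joint dependence on $k$ and $n$ as a problem.

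Our proof uses several earlier ideas:

- The zero-sum intervals come from [4].
- Protecting dangerous constraints, and using decoupling to ensure that each variable meets few of them, follows Bansal and Jiang [10].
- Selecting sublattices by their determinants is standard in the theory of stable lattices [11, 13].
- We use the dyadic grouping of Bentley and Saxe [14] and an approximate form of the orthogonality in Babai's algorithm [15].

The one deep external input is the subgaussian lattice rounding theorem of Letwin, Reis and Rothvoss [12].

## 3 Preliminaries of Histogram Rounding

Each feature orders the samples $[n]$, with ties broken arbitrarily. A *prefix* is an initial segment of one of these $k$ orders, labeled by that order. Write $x(P)=\sum_{i\in P}x_i$. Every cumulative histogram entry has this form. Vectors indexed by a subset of $[n]$ are extended by zero. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

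A random vector $X$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle a,X\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a$. The parameters $\sigma$ add for arbitrary sums, and their squares add for conditionally subgaussian increments. For $X\in\mathbb R^r$, integrating over a Gaussian $a$ gives
$$\mathbb E e^{\mu|X|^2}\le e^{2\mu\sigma^2r}\qquad(0\le\mu\sigma^2\le1/4).\tag{1}$$

The determinant of a lattice is its covolume in its span, and $\det\{0\}=1$. A sublattice $L'\subseteq L$ is *primitive* if $L'=L\cap\operatorname{span}L'$. The *quotient* $L/L'$ is then the projection of $L$ orthogonal to $L'$, and its determinant is $\det L/\det L'$. We use two standard facts. First, primitive sublattices satisfy [13]
$$\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2.\tag{2}$$
Second, the integer vectors orthogonal to given nonzero integer vectors form a lattice whose determinant is at most the product of their lengths.

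**Theorem 3.1** (Letwin, Reis and Rothvoss [12, Theorem 1.6]). *Suppose that every quotient of a lattice $L$ of rank $r$ has determinant at most $\rho^r$. For every $t\in\operatorname{span}L$, there is a $C\rho$-subgaussian random vector supported on $t+L$.*

For $\rho=1$, the hypothesis says that every sublattice of the dual lattice has determinant at least one. The general statement follows by scaling.

## 4 Coarse-to-Fine Quantization

### 4.1 Framework

We choose nested sets of samples $V_0\supseteq V_1\supseteq\cdots$. At stage $\ell$, each order is cut into short intervals called *gaps*. For each $i\in V_\ell\setminus V_{\ell+1}$ we find an integer vector $\tau_i$ that equals one at $i$, is otherwise supported on $V_{\ell+1}$, and has zero sum on the prescribed gaps. Rounding sample $i$ along $\tau_i$ does not change the coarser problem modulo integers. The stages can therefore be executed from coarse to fine.

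The vectors $\tau_i$ may be very long. We arrange that they are short modulo the span of a lattice satisfying Theorem 3.1. A random vector from this lattice then absorbs their long components.

### 4.2 Protection and Recursion

Intervals receive weights $p$, and an interval of weight $p$ receives noise of variance about $1/p$. The $k$ intervals containing any one sample have total weight at most one. The default weight is of order $1/k$, and it grows exponentially with the error already accumulated.

The absorbing lattices must be chosen before the stages are executed, so they cannot respond to errors made by those stages. We handle this by letting only a few stages affect each threshold significantly, and by solving each stage recursively with fresh weights.

> **Algorithm 1** Rounding one instance
>
> 1. Compute weights from the errors of earlier instances at the same recursion depth.
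> 2. At the last depth, round directly by Theorem 3.1 and return.
> 3. Otherwise construct the sets $V_\ell$, the gaps, the lattices and the vectors $\tau_i$.
> 4. For $\ell$ in decreasing order, round $V_\ell\setminus V_{\ell+1}$ recursively and then apply the lattice correction.

## 5 Theoretical Analysis

We state and discuss the results here. The proofs are in Appendices B and C.

**Definition 5.1** (Optimal rounding error). Let $\Delta(n,k)$ be the supremum, over all choices of $k$ orders of $[n]$ and all $x\in\mathbb R^n$, of
$$\min_{z\in\mathbb Z^n}\ \max_{\text{prefixes }P}|z(P)-x(P)|.$$

**Theorem 5.2.** *For $3\le k\le n$,*
$$c\left(\sqrt{k\log(2n/k)}+\log n\right)\ \le\ \Delta(n,k)\ \le\ \left(\sqrt{k\log n}+\log n\right)e^{C\sqrt{\log\log n}}.$$

The upper bound is our main result. It improves on $O(\sqrt k\log n)$ once $k$ exceeds $e^{C'\sqrt{\log\log n}}$ for a suitable constant $C'$. For example, at $k=\log n$ the optimal error is $(\log n)^{1+o(1)}$, while the earlier bound is $(\log n)^{3/2}$.

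We next translate the theorem into bits. The following definition permits any number format, including a codebook chosen after seeing the data.

**Definition 5.3** (Required precision). Let $B(n,k,\epsilon)$ be the least integer $B$ with the following property. For all $k$ orders and all gradients $g\in\mathbb R^n$, there is a vector $\tilde g$ with at most $2^B$ distinct entries such that
$$|\tilde g(P)-g(P)|\le\epsilon\max_i|g_i|\quad\text{for every prefix }P.\tag{3}$$

**Corollary 5.4.** *For $3\le k\le n^{1/4}$ and $n^{-1/4}\le\epsilon\le1$,*
$$B(n,k,\epsilon)=\tfrac12\log_2(k+\log n)+\tfrac12\log_2\log n+\log_2\tfrac1\epsilon+O\!\left(\sqrt{\log\log n}\right).$$
*The upper bound is attained by signed integers with one common scale.*

Thus nonuniform formats save at most $O(\sqrt{\log\log n})$ bits in the worst case.

Condition (3) also controls the quantity studied in [1]. With unit hessians, a split has value $\mathcal G=G_1^2/(2n_1)+G_2^2/(2n_2)$, where $G_1,G_2$ are the gradient sums in the children and $n_1,n_2$ are their sizes. Let $\mathcal G^*$ be the largest split value, and let $\tilde{\mathcal G}$ be the value computed from $\tilde g$.

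**Proposition 5.5.** *Suppose that some feature has no ties and that (3) holds with $\epsilon\le\sqrt\alpha$. Every split with $n_1,n_2\ge\alpha n$ satisfies $|\tilde{\mathcal G}-\mathcal G|\le30\,\epsilon\,\mathcal G^*/\sqrt\alpha$.*

No weak-learnability assumption is needed, and the bound holds for all such splits simultaneously.

## 6 Discussion and Future Work

For $3\le k\le\sqrt n$, we have determined the best accuracy of integer gradient histograms up to a factor $(\log n)^{o(1)}$. Three questions remain. The first is to reduce that factor, which arises from balancing the depth and the width of our recursion. The second is whether the same bound holds when every gradient must go to its floor or ceiling, as in the classical coloring problem. The third is whether such a rounding can be found in polynomial time, since our construction minimizes determinants over sublattices.

## A Summary of Appendix

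Appendix B proves the upper bound. It defines instances (B.1), constructs their stages (B.2), analyzes the recursion for arbitrary admissible weights (B.3), and then chooses the weights (B.4). Appendix C proves the lower bound and the consequences for quantization.

## B Proof of the Upper Bound

### B.1 Parameters and Instances

Since $\Delta(n,k)\le n/2$, we may assume that $n$ exceeds any fixed constant. Set
$$h=\left\lceil e^{\sqrt{\log\log n}}\right\rceil,\quad q=2h+2,\quad K=e^{(\log\log n)^2},\quad m=\lceil k/K\rceil,\quad \nu=\lceil7h\log K\rceil .$$
Let $R_d=n^{1/h^d}$, and let $d_*$ be the largest $d$ with $R_d\ge K^4$. Then
$$h^{d_*}\le\log n,\qquad d_*\le\sqrt{\log\log n},\qquad R_{d_*}+1<2^\nu .$$
Call a quantity *mild* if it is at most $e^{O(\sqrt{\log\log n})}$. The quantities $q$, $\nu$ and $C^{d_*}$ are mild. Errors on sets of at most $m-1\le k/K$ samples will be negligible.

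An *instance* $I$ of depth $d$ consists of:

- a set $V\subseteq[n]$ and a target $x\in\mathbb R^V$;
- for each order, a partition of $V$ into consecutive *blocks* of at most $mR_d$ samples;
- a linear *side map* $M$ from $\mathbb R^V$ to a Euclidean space, whose columns $M_i$ have length at most one.

Its output is a random vector $e_I$ with $x+e_I\in\mathbb Z^V$. When the instance starts, it receives *admissible weights* on its blocks, meaning
$$p_b\ge\frac1{32k}\ \text{ for every block }b,\qquad\sum_{b\ni i}p_b\le1\ \text{ for every }i\in V.$$
These weights may depend on everything that has happened so far.

The root has depth zero, $V=[n]$, one block per order, and $My=y([n])$.

A prefix $P$ *splits* a block $b$ of the same order if $P\cap b$ and $b\setminus P$ are both nonempty. It splits at most one block. We call $P$ *active* in $I$ if it splits a block $b$ with $|b|>m$, and we then write $p(P)=p_b$.

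### B.2 Construction of the Stages

Let $\Gamma$ be the set of integer points of a subspace of $\mathbb R^V$. Let $Q$ be a quadratic form with $Q(y)\ge|y|^2$, and measure determinants in $Q$. For $S\subseteq V$ define
$$\operatorname{cost}_S(L)=\log\det L+|S|-\operatorname{rank}L,\qquad F(S)=\min_{L\subseteq\Gamma\cap\mathbb Z^S}\operatorname{cost}_S(L).\tag{4}$$
Only finitely many sublattices have determinant below a given bound. Hence the minimum is attained, necessarily at a primitive sublattice. Shrinking $\Gamma$ or increasing $Q$ cannot decrease $F(S)$.

**Lemma B.2.1.** *There is a lattice $L\subseteq\Gamma\cap\mathbb Z^S$ whose quotients of rank $r$ have determinant at most $e^{2r}$, and which has the following property. If $i\notin S$ and $F(S\cup\{i\})\le F(S)+\frac12$, then some $\tau_i\in\Gamma$ is supported on $S\cup\{i\}$, has $i$-th entry one, and lies at $Q$-distance less than $2$ from $\operatorname{span}L$.*

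**Proof of Lemma B.2.1.** Choose $L\subseteq\Gamma\cap\mathbb Z^S$ to minimize $\log\det L-2\operatorname{rank}L$. Comparison with its sublattices gives the bound on quotients.

Let $L^+$ attain $F(S\cup\{i\})$, and put $L^0=L^+\cap\mathbb Z^S$. If $L^+=L^0$, then $F(S\cup\{i\})\ge F(S)+1$, contrary to the assumption. Thus $L^+=L^0\oplus\mathbb Z\tau_i$, where the $i$-th entry $\gamma$ of $\tau_i$ is a positive integer.

Let $\delta$ be the $Q$-distance from $\tau_i$ to $\operatorname{span}L^0$. Then $\delta\ge\gamma$, and
$$\operatorname{cost}_S(L^0)+\log\delta=F(S\cup\{i\})\le F(S)+\tfrac12.$$
It follows that $\delta\le e^{1/2}<2$, that $\gamma=1$, and that $\operatorname{cost}_S(L^0)\le F(S)+\frac12$.

It remains to show $\operatorname{span}L^0\subseteq\operatorname{span}L$. Let $r=\operatorname{rank}(L+L^0)-\operatorname{rank}L$. By (2) and the choice of $L$,
$$\log\frac{\det L^0}{\det(L\cap L^0)}\ge\log\frac{\det(L+L^0)}{\det L}\ge2r.$$
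Therefore $F(S)\le\operatorname{cost}_S(L\cap L^0)\le F(S)+\frac12-r$, which forces $r=0$. ∎

Fix an instance of depth $d<d_*$ with admissible weights. Write $R=R_d$, $R'=R_{d+1}$ and $\Lambda=100\log n$. We build all stages $\ell\ge0$ by one deterministic process. Initially $V_0=V$, all other $V_\ell$ are empty, and there are no cuts. Samples and cuts are only ever added.

**Gaps.** Each stage has its own cuts, which divide the blocks into intervals called gaps. A gap is *closed* if there is a cut at its right end. Only the last gap of a block can fail to be closed. Let $\Gamma_\ell\subseteq\mathbb Z^V$ consist of the vectors with zero sum on every closed gap of stage $\ell$. Cuts are added, one at a time, by three rules.

- **(a)** If a gap has more than $2\lfloor mR'/2\rfloor$ samples of $V_\ell$, cut it so as to halve these samples.
- **(b)** If a gap in block $b$ has more than $2\lceil\Lambda/p_b\rceil$ samples of $V_{\ell+1}$, cut it so as to halve these samples.
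- **(c)** If a block has at least $m$ samples of $V_{\ell+q}$, cut it after every $m$-th sample of the block and at its end.

These rules are applied exhaustively at the start and after each insertion of a sample. In particular, a gap in $b$ never has more than $3\Lambda/p_b$ samples of $V_{\ell+1}$. This number is less than $m(2^\nu-1)$.

**Recorded sets.** While a gap of stage $\ell$ exists, list its samples from $V_{\ell+1}$ in their order of insertion. An *aligned run* of length $a$ consists of list positions $ta+1,\dots,(t+1)a$ for an integer $t\ge0$.

For each complete aligned run of length $m2^s$, and each $0\le s'\le s$, sort the run in the feature order of the gap and divide it into consecutive sets of size $m2^{s'}$. Record each such set $J$, with weight $p_J=p_b$. Records are labeled by their gap and are kept after that gap is cut. A sample lies in at most $\nu^2$ records of any one gap.

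Binary expansion, first of the list length and then within each run, gives the following property:

> (∗) In any initial segment of a current gap, the samples of $V_{\ell+1}$ form a disjoint union of at most $\nu^2$ recorded sets and at most $(\nu+1)(m-1)$ further samples.

**Insertions.** Define
$$Q_\ell(y)=|y|^2+\frac{|My|^2}{100}+\sum_{J\text{ recorded at stage }\ell}\frac{p_J\,y(J)^2}{100\nu^2}+n^2\sum_{i\in V_{\ell+2}}\langle My,M_i\rangle^2.\tag{5}$$
Let $F_\ell$ be the function (4) for $\Gamma_\ell$ and $Q_\ell$. Whenever some $i\in V_\ell\setminus V_{\ell+1}$ satisfies
$$F_\ell(V_{\ell+1}\cup\{i\})>F_\ell(V_{\ell+1})+\tfrac12,$$
insert $i$ into $V_{\ell+1}$.

**Lemma B.2.2.** *The process terminates, and at most $\log n$ of the sets $V_\ell$ are nonempty.*

**Proof of Lemma B.2.2.** Consider any moment of the process. Let $n_\ell=|V_\ell|$, and let $\kappa_\ell$ be the number of cuts at stage $\ell$.

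For a halving rule with threshold $2t$, consider the sum over gaps of $(\text{count}-t)_+$. One sample adds at most one to this sum. No cut increases it, and a cut made by that rule lowers it by $t$. This bounds the cuts made by (a) and (b). Rule (c) applies to at most $kn_{\ell+q}/m\le Kn_{\ell+q}$ blocks. Hence
$$\kappa_\ell\le\frac{3Kn_\ell}{R'}+\frac{n_{\ell+1}}\Lambda+2KRn_{\ell+q}.\tag{6}$$

Each insertion into $V_{\ell+1}$ raises $F_\ell(V_{\ell+1})$ by more than $\frac12$, and no update lowers it. Thus $F_\ell(V_{\ell+1})\ge n_{\ell+1}/2$.

For an upper bound, use $L=\Gamma_\ell\cap\mathbb Z^{V_{\ell+1}}$ in (4). Its corank is at most $\kappa_\ell$, and its Euclidean determinant is at most $n^{\kappa_\ell/2}$. Let $\bar Q$ be the matrix of $Q_\ell$ on $\mathbb R^{V_{\ell+1}}$. Since $\bar Q\succeq\mathrm{Id}$, changing to this metric multiplies the determinant by at most $(\det\bar Q)^{1/2}$.

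We bound the contributions to $\bar Q$ as follows.

- The second term of (5) has trace at most $n_{\ell+1}/100$.
- The third has trace at most $(n_{\ell+1}+3\Lambda\kappa_\ell)/100$. Current gaps account for $n_{\ell+1}$ by admissibility, and each former gap accounts for at most $3\Lambda$.
- The fourth has rank at most $n_{\ell+2}$ and norm at most $n^4$.

Using $\det(\mathrm{Id}+X+Y)\le\det(\mathrm{Id}+X)\det(\mathrm{Id}+Y)$ for $X,Y\succeq0$, we get
$$\frac{n_{\ell+1}}2\le3\kappa_\ell\log n+\frac{n_{\ell+1}}{100}+3n_{\ell+2}\log n.$$
Together with (6), this gives
$$n_{\ell+1}\le20\log n\left(\frac{Kn_\ell}{R'}+KRn_{\ell+q}+n_{\ell+2}\right).$$

Put $\zeta=\sqrt{R'}\ge K^2$, so that $\zeta^{q-1}=R\zeta$. Multiply by $\zeta^{\ell+1}$ and sum over $\ell$. All sums are finite, and
$$\sum_{\ell\ge1}n_\ell\zeta^\ell\le\frac{60K\log n}{\zeta}\sum_{\ell\ge0}n_\ell\zeta^\ell\le\frac12\sum_{\ell\ge0}n_\ell\zeta^\ell .$$
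Hence $\sum_{\ell\ge1}n_\ell\zeta^\ell\le n$ throughout the process, which proves both claims. ∎

At termination, Lemma B.2.1 supplies for each stage a lattice $L_\ell$ and vectors $\tau_i$ for all $i\in U_\ell:=V_\ell\setminus V_{\ell+1}$. Let $\bar\tau_i$ be the component of $\tau_i$ that is $Q_\ell$-orthogonal to $L_\ell$. Then $Q_\ell(\bar\tau_i)<4$.

### B.3 The Recursion

**Children.** Each nonempty $U_\ell$ becomes an instance $I_\ell$ of depth $d+1$.

To obtain its blocks, divide each gap of stage $\ell$ at every $m$-th sample of $V_{\ell+1}$, intersect the pieces with $U_\ell$, and discard empty sets. These divisions impose no zero-sum constraints. By rule (a), each child block has at most $mR'$ samples. Each gap contains fewer than $2^\nu$ child blocks.

Let $D_\ell f$ have one coordinate $\sqrt{p_b/\nu}\,f(J)$ for each union $J$ of an aligned run of $2^s$ child blocks in a gap of $b$, where $0\le s<\nu$. By admissibility, the columns of $D_\ell$ have length at most one. The side map of $I_\ell$ is
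$$f\longmapsto\frac13\Big(Q_\ell^{1/2}\sum_{i\in U_\ell}f_i\bar\tau_i,\ D_\ell f\Big).$$
Its columns also have length at most one.

Define $x^{(0)}=x$ and $x^{(\ell+1)}=x^{(\ell)}-\sum_{i\in U_\ell}x_i^{(\ell)}\tau_i$. Then $x^{(\ell)}$ is supported on $V_\ell$, so it is eventually zero. The target of $I_\ell$ is the restriction of $x^{(\ell)}$ to $U_\ell$. All these objects are fixed before any child is executed.

**Execution.** Execute the children in decreasing order of $\ell$. When $I_\ell$ returns $f_\ell$, use Theorem 3.1 in the metric $Q_\ell$ to draw
$$\xi_\ell\in\sum_{i\in U_\ell}f_{\ell,i}(\tau_i-\bar\tau_i)+L_\ell .$$
Put
$$s_\ell=\sum_{i\in U_\ell}f_{\ell,i}\bar\tau_i+\xi_\ell,\qquad e_I=\sum_\ell s_\ell,$$
with $s_\ell=0$ if $U_\ell$ is empty. The vector $s_\ell$ is supported on $V_\ell$, agrees with $f_\ell$ on $U_\ell$, and has zero sum on every closed gap of stage $\ell$. Moreover,
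$$x^{(\ell)}-x^{(\ell+1)}+s_\ell\in\sum_{i\in U_\ell}\big(x_i^{(\ell)}+f_{\ell,i}\big)\tau_i+L_\ell\subseteq\mathbb Z^V.$$
Summing over $\ell$ gives $x+e_I\in\mathbb Z^V$.

**Last depth.** At depth $d_*$, let $Dy$ have coordinates $\sqrt{p_b/\nu}\,y(J)$, where $J$ ranges over the aligned runs of $m2^s$ consecutive samples of each block $b$. In the metric $|y|^2+|My|^2+|Dy|^2$, the standard basis vectors have length at most $\sqrt3$. Their projections generate every quotient of $\mathbb Z^V$, so Hadamard's inequality verifies Theorem 3.1 with $\rho=\sqrt3$. Use that theorem to draw $e_I\in-x+\mathbb Z^V$.

**Error decomposition.** Let $\Pi_{I,j}$ be the orthogonal projection that averages a vector over each block of $I$ in order $j$. Define
$$w_{I,j}=(\mathrm{Id}-\Pi_{I,j})e_I-\sum_{\text{children }I'}(\mathrm{Id}-\Pi_{I',j})e_{I'}.$$
These vectors telescope. For a prefix $P$ of order $j$,
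$$e_{\rm root}(P)=\frac{|P|}{n}\,e_{\rm root}([n])+\sum_Iw_{I,j}(P).\tag{7}$$

**Lemma B.3.1.** *There is a mild $A\ge1$ such that the following holds for every rule choosing admissible weights. Conditionally on the history at the start of an instance $I$:*

1. *$Me_I$ is $\sqrt A$-subgaussian, and each $w_{I,j}$ is $\sqrt{A\log n}$-subgaussian.*
2. *For each prefix $P$ of order $j$, one can write $w_{I,j}(P)=u_I(P)+r_I(P)$. Here $u_I(P)=0$ unless $P$ is active, and $r_I(P)$ is $\sqrt{A(m-1)\log n}$-subgaussian.*
3. *For any active prefixes $P_j$ from distinct orders, the vector $\big(\sqrt{p(P_j)}\,u_I(P_j)\big)_j$ is $\sqrt A$-subgaussian.*

**Proof of Lemma B.3.1.** We first show by downward induction that $Me_I$ is $\sigma_d$-subgaussian, where $\sigma_d=C^{d_*-d+1}$. This is immediate at depth $d_*$.

At depth $d<d_*$, the child's side map and Theorem 3.1 show that, conditionally on previously executed stages,
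$$\big(Q_\ell^{1/2}s_\ell,\ D_\ell f_\ell\big)\ \text{ is }\sigma\text{-subgaussian},\qquad\sigma=3\sigma_{d+1}+O(1).\tag{8}$$

Put $G_\ell=\sum_{i\in V_\ell}M_iM_i^\top$ and $E_\ell=\mathrm{Id}-(\mathrm{Id}+nG_\ell)^{-1}$. Then $\mathrm{Id}\succeq E_0\succeq E_1\succeq\cdots\succeq0$. Decompose a test vector as
$$a=(\mathrm{Id}-E_\ell)a+(E_\ell-E_{\ell+2})a+E_{\ell+2}a.$$
Since $t/(1+nt)^2\le1/n$ for $t\ge0$, the first part $a'$ satisfies $\langle a',G_\ell a'\rangle\le|a|^2/n$. The last part equals $\sum_{i\in V_{\ell+2}}\beta_iM_i$, where $\beta_i=n\langle M_i,(\mathrm{Id}+nG_{\ell+2})^{-1}a\rangle$. The same inequality gives $|\beta|^2\le n|a|^2$.

Apply Cauchy–Schwarz using the first, second and fourth terms of (5). For $y\in\mathbb R^{V_\ell}$,
$$\langle a,My\rangle^2\le\left(100\,|(E_\ell-E_{\ell+2})a|^2+\frac{2|a|^2}n\right)Q_\ell(y).$$
Also $|(E_\ell-E_{\ell+2})a|^2\le\langle a,(E_\ell-E_{\ell+2})a\rangle$. Hence the factors in parentheses sum to at most $202|a|^2$ over the nonempty stages. By (8), $Me_I$ is $15\sigma$-subgaussian. This completes the induction.

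We now treat $w_{I,j}$ for $d<d_*$. Let $\hat s_\ell$ be obtained from $s_\ell$ by averaging over the blocks of $I_\ell$ in order $j$, leaving $V_{\ell+1}$ unchanged. This is an orthogonal projection of $s_\ell$ with the same gap sums. Since child blocks lie inside parent blocks,
$$w_{I,j}=(\mathrm{Id}-\Pi_{I,j})\sum_\ell\hat s_\ell .$$
Thus $w_{I,j}$ is $\sigma\sqrt{\log n}$-subgaussian, which proves conclusion 1.

If $P$ is inactive, then $w_{I,j}(P)$ is a sum of at most $m-1$ entries of $w_{I,j}$. We assign it to $r_I(P)$.

If $P$ is active in block $b$, then
$$w_{I,j}(P)=\sum_\ell\left(\hat s_\ell(P\cap b)-\frac{|P\cap b|}{|b|}\,\hat s_\ell(b)\right).$$
Complete closed gaps contribute zero. After removing them, each of the two sums at stage $\ell$ is over an initial segment $J$ of a single gap.

Call stage $\ell$ *relevant* to $b$ if
$$|b\cap V_{\ell+q}|<m\le|b\cap V_\ell|.\tag{9}$$
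At most $q$ stages are relevant to $b$. At any other stage, $J$ has at most $m-1$ samples of $V_\ell$, either directly or by rule (c). We assign these contributions to $r_I(P)$.

At a relevant stage, $\hat s_\ell(J)$ has two parts.

- The part on $U_\ell$ is a convex combination of the sums of $f_\ell$ over two initial runs of child blocks. Each run is a union of at most $\nu$ sets used in $D_\ell$. We assign this part to $u_I(P)$.
- The part on $V_{\ell+1}$ is decomposed by (∗). We assign the recorded sets to $u_I(P)$ and the remaining samples to $r_I(P)$.

So each relevant stage contributes to $\sqrt{p(P)}\,u_I(P)$ a linear form in the coordinates of $D_\ell f_\ell$ and the weighted recorded sums of (5). Its squared coefficients sum to $O(\nu^4)$. Different orders use different coordinates. By (8), the vector in conclusion 3 is $O(\sigma\nu^2\sqrt q)$-subgaussian. Each stage contributes $O(\sigma^2\nu(m-1))$ to the squared parameter of $r_I(P)$, which proves conclusion 2.

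At depth $d_*$, we have $w_{I,j}=(\mathrm{Id}-\Pi_{I,j})e_I$. Every initial segment of a block is a union of at most $\nu$ sets used in $D$ and at most $m-1$ further samples. The same assignment proves all three conclusions. We may therefore take $A=C\sigma_0^2q\nu^4$, which is mild. ∎

**Lemma B.3.2.** *Put $T=(\log n)^{d_*}$ and $N=3^{d_*}\log n$. At each fixed depth:*

1. *There are at most $T$ instances.*
2. *Each prefix is active in at most $N$ of them.*
3. *If $I'$ is executed before $I$, then at most $m-1$ samples of $I'$ lie between the first and last samples of any block of $I$.*

**Proof of Lemma B.3.2.** Conclusion 1 follows from Lemma B.2.2.

Suppose that $P$ is active in a child $I_\ell$. It is then active in the parent, in a block $b$ with $|b\cap V_\ell|>m$. Rule (c) was not applied to $b$ at stage $\ell$, since some child block inside $b$ has more than $m$ samples. So (9) holds, and $P$ is active in at most $q$ children. Conclusion 2 follows from $q^{d_*}\le(3h)^{d_*}\le N$.

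For conclusion 3, consider the last common ancestor of $I$ and $I'$. If $I$ descends from its child $I_\ell$, then all samples of $I'$ lie in $V_{\ell+1}$. Each block of $I$ lies in a block of $I_\ell$, which by construction spans at most $m-1$ samples of $V_{\ell+1}$. ∎

### B.4 Choice of the Weights

We choose the weights separately at each depth. Fix a depth, and index its instances by $t=1,2,\dots$ in execution order. Each finishes before the next starts. Write $u_t,r_t,w_{t,j}$ for their errors, padding with zeros up to $t=T$. Define
$$y_t(P)=\sum_{s\le t}u_s(P),\qquad \frac1\eta=C_0\sqrt{AN(k+\log n)},$$
where $C_0$ is a large absolute constant. Let $P_j(v)$ be the prefix of order $j$ that ends at sample $v$.

For a block $b$ of instance $t$, in order $j$ and with first sample $v$, propose the weight
$$p_b=\frac{\cosh\big(\eta\,y_{t-1}(P_j(v))\big)}{32k}.\tag{10}$$
If the proposed weights are not admissible, use $p_b=1/k$ for all blocks instead. Lemma B.3.1 then applies in every case. We will show that, with high probability, the proposal is always admissible.

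**Concentration.** With probability at least $1-1/n$, the following hold simultaneously.

- **(E1)** For all $t$ and $P$, $|r_t(P)|\le\sqrt k/(3T)$. Also $|w_{t,j}(J)|\le\sqrt k/(3T)$ for every interval $J$ of order $j$ with at most $m-1$ samples of instance $t$.
- **(E2)** For all $t$ and $P$, $|u_t(P)|\le1/\eta$.
- **(E3)** For every $P$ and every interval of times, the sum of $u_t(P)$ over those times at which $P$ is active with $p(P)\ge1/(100m)$ has absolute value at most $1/\eta$.

Indeed, by Lemmas B.3.1 and B.3.2, the squared subgaussian parameters in the three statements are at most
$$A(k/K)\log n,\qquad 32Ak,\qquad 100mAN,$$
respectively. We have $AT^2\log^2n=K^{o(1)}$, $N\ge\log n$, and $m\log n\le k+\log n$. A union bound over polynomially many events gives the claim.

Suppose that two prefixes end between the first and last samples, inclusive, of one block of instance $t$. By (E1) and Lemma B.3.2(3),
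$$|y_{t-1}(P)-y_{t-1}(P')|\le\sqrt k\le1/\eta.\tag{11}$$
Thus $\cosh(\eta y_{t-1})$ varies by at most a factor $e$ across each block.

**A potential for each sample.** Fix $v\in[n]$ and write $P_j=P_j(v)$. Let $a_t(j)\le N$ be the number of times up to $t$ at which $P_j$ is active. Define
$$Z_t(v)=\frac1k\sum_{j=1}^ke^{-a_t(j)/N}\cosh\big(\eta y_t(P_j)\big),\qquad Z_0(v)=1.$$

At time $t$, for each $j$ such that $P_j$ is active, put $u_j=u_t(P_j)$ and
$$\pi_j=\frac{e^{-a_t(j)/N}}k\cosh\big(\eta y_{t-1}(P_j)\big),\qquad\theta_j=\frac{e^{-a_t(j)/N}}k\sinh\big(\eta y_{t-1}(P_j)\big).$$
The numbers $\pi_j$ and $\theta_j$ are known when instance $t$ starts. They satisfy $|\theta_j|\le\pi_j$ and $\pi_j\ge1/(ek)$. All sums over $j$ below are over active prefixes.

For $|s|\le1$ we have $\cosh(a+s)\le\cosh a+s\sinh a+s^2\cosh a$. Under (E2), it follows that
$$Z_t(v)-Z_{t-1}(v)\le X_t:=\eta\sum_j\theta_ju_j+\eta^2\sum_j\pi_ju_j^2-\frac1N\sum_j\pi_j.\tag{12}$$

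Call time $t$ *regular* for $v$ if $\pi_j\le100\,p(P_j)$ for all active $P_j$. This too is known when the instance starts. Put $\lambda=3\log n$. At a regular time, Lemma B.3.1(3) gives the conditional bound
$$\log\mathbb E\exp\Big(2\lambda\eta\sum_j\theta_ju_j\Big)\le200\lambda^2\eta^2A\sum_j\pi_j\le\frac\lambda N\sum_j\pi_j.$$
The number of active prefixes is at most $ek\sum_j\pi_j$. Since $200\lambda\eta^2A\le1/4$, inequality (1) gives
$$\log\mathbb E\exp\Big(2\lambda\eta^2\sum_j\pi_ju_j^2\Big)\le400e\,\lambda\eta^2Ak\sum_j\pi_j\le\frac\lambda N\sum_j\pi_j.$$
The last inequality in each display uses the choice of $\eta$.

By Cauchy–Schwarz, $\mathbb Ee^{\lambda X_t}\le1$ at every regular time, conditionally on the past. Apply the maximal inequality for nonnegative supermartingales and a union bound over $v$. With probability at least $1-n^{-2}$:

- **(E4)** For all $v$ and $t$, the sum of $X_s$ over the times $s\le t$ that are regular for $v$ is at most one.

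**The proposed weights are admissible.** Assume (E1)–(E4). We show by induction that all times are regular for all samples and that $Z_t(v)\le2$.

Suppose that this holds before time $t$. Since $a_{t-1}(j)\le N$, every sample $i$ satisfies
$$\frac1k\sum_{j=1}^k\cosh\big(\eta y_{t-1}(P_j(i))\big)\le2e.$$
By (11), the weights (10) satisfy $\sum_{b\ni i}p_b\le2e^2/32<1$. They are therefore admissible and are used. Again by (11), $\pi_j\le32e\,p(P_j)\le100\,p(P_j)$, so time $t$ is regular. Now (12) and (E4) give $Z_t(v)\le2$.

**Bounding every prefix.** If $\cosh(\eta y_{t-1}(P))\ge K$ and $P$ is active at time $t$, then (10) and (11) give
$$p(P)\ge\frac K{32ek}\ge\frac1{100m}.$$
Let $t_0$ be the last time with $\cosh(\eta y_{t_0}(P))<K$. The next increment, if there is one, is at most $1/\eta$ in absolute value by (E2). All later increments sum to at most $1/\eta$ in absolute value by (E3). Hence
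$$|y_T(P)|\le\frac{\log(2K)+2}{\eta}.$$

With positive probability, (E1)–(E4) hold at every depth and $|e_{\rm root}([n])|\le3\sqrt A$. Then (7) gives, for every prefix,
$$|e_{\rm root}(P)|\le3\sqrt A+(d_*+1)\left(\frac{\log(2K)+2}\eta+\sqrt k\right).$$
The quantities $A$, $N/\log n$, $d_*$ and $\log K$ are mild. The right side is therefore at most $\sqrt{(k+\log n)\log n}$ times a mild factor. Taking $z=x+e_{\rm root}$ proves the upper bound in Theorem 5.2. ∎

## C Lower Bound and Consequences

### C.1 The Lower Bound

The $\log n$ term is known [7, 8], and the martingale argument below is related to Franks's root-mean-square bound [8]. We give a proof for real errors, as Corollary 5.4 requires.

**Lemma C.1.1.** *For $3\le k\le n$, there are $k$ orders such that every $f\in\mathbb R^n$ with $\min_i|f_i|\ge\gamma$ satisfies*
$$\max_P|f(P)|\ge c\gamma\left(\sqrt{k\log(2n/k)}+\log n\right).$$

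**Proof of Lemma C.1.1.** Let $s\le n/2$ be a power of two. Take a complete binary tree with $t=\lfloor\log_2(n/s)\rfloor$ levels of internal nodes. Place $s$ samples, indexed by $[s]$, at each internal node. Unused samples come last in every order.

Fix a row $a$ of an $s\times s$ Hadamard matrix. At each node, let $S_+$ and $S_-$ be the samples on which $a$ is $+1$ and $-1$. Define four orders by the recursive traversals
$$(S_+,\text{left},S_-,\text{right}),\quad(S_-,\text{left},S_+,\text{right}),\quad(\text{left},S_+,\text{right},S_-),\quad(\text{left},S_-,\text{right},S_+).$$

For a leaf, let $P_1,\dots,P_4$ be the sets of samples visited before it. A sample off the root-to-leaf path belongs to all four sets or to none. Consequently,
$$f(P_1)-f(P_2)-f(P_3)+f(P_4)=\sum_{v\text{ on the path}}\pm\langle a,f^v\rangle.\tag{13}$$
Here $f^v$ is the restriction of $f$ to node $v$, and the sign is positive when the path turns left.

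For a uniformly random leaf, the right side of (13) is a martingale sum. For a uniformly random row $a$, we have $\mathbb E\langle a,f^v\rangle^2=|f^v|^2\ge s\gamma^2$. The mean square of (13) is thus at least $st\gamma^2$. So some prefix of these $4s$ orders has error at least $\gamma\sqrt{st}/4$. For $k\ge4$, choosing $k/8<s\le k/4$ gives the first term.

For $s=1$ and $a=(1)$, the second and third traversals coincide, leaving three orders. Choose each turn to make the corresponding term of (13) positive. This gives error at least $\gamma t/4$, which is the second term. It also covers the first term when $k=3$. Use whichever construction gives the larger bound. ∎

Taking $x=(\frac12,\dots,\frac12)$ completes the proof of Theorem 5.2.

### C.2 Proof of Corollary 5.4

Let $\bar\Delta$ be the upper bound in Theorem 5.2. For $g\ne0$, put $\delta=\epsilon\max_i|g_i|/\bar\Delta$, and round $g/\delta$ to $z$ by that theorem. Then $\tilde g=\delta z$ satisfies (3). Each entry is a difference of two prefix sums, so
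$$|z_i|\le\bar\Delta/\epsilon+2\bar\Delta\le3\bar\Delta/\epsilon.$$
This proves the upper bound.

For the lower bound, suppose that $B$ bits suffice, and put $W=2^{B+1}$. If $W>\sqrt n$, the bound follows from the assumed ranges of $k$ and $\epsilon$.

Otherwise, concatenate $W$ copies of the system in Lemma C.1.1, each on $\lfloor n/W\rfloor$ samples. Give every sample in copy $a$ the gradient $a/W$, and give unused samples the gradient zero. The vector $\tilde g$ takes at most $W/2$ values. Hence one of the numbers $a/W$ is at distance at least $1/(2W)$ from all of them.

Apply Lemma C.1.1 to that copy. Each of its prefixes is a difference of two global prefixes, so
$$\epsilon\ge\frac cW\left(\sqrt{k\log n}+\log n\right).$$
Taking logarithms proves the claim. ∎

### C.3 Proof of Proposition 5.5

Put $\mu=\max_i|g_i|$. Along a feature without ties, each $g_i$ is either the gradient sum of one child of a split or a difference of two such sums. Hence $2\mathcal G^*\ge\mu^2/(4n)$.

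For a fixed split, $\sqrt{2\mathcal G}$ is a Euclidean norm of $(G_1,G_2)$. Under (3), these two sums change by at most $\epsilon\mu$ and $2\epsilon\mu$. If $n_1,n_2\ge\alpha n$, then
$$\left|\sqrt{2\tilde{\mathcal G}}-\sqrt{2\mathcal G}\right|\le\frac{\sqrt5\,\epsilon\mu}{\sqrt{\alpha n}}\le\beta\sqrt{2\mathcal G^*},\qquad\beta=\frac{2\sqrt5\,\epsilon}{\sqrt\alpha}.$$
Therefore $|\tilde{\mathcal G}-\mathcal G|\le(2\beta+\beta^2)\,\mathcal G^*\le30\,\epsilon\,\mathcal G^*/\sqrt\alpha$. ∎
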